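\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Binom}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\rd}{\mathrm{rand}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\calA}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Competition and the Limits of Stochastic Dominance\\ in Multiple-Selection I.I.D.\ Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online algorithm selects up to $k$ of $m$ independent values from a known continuous distribution, while a prophet selects the $k$ largest of $n>k$ values. Cruz-Ossa, Perez-Salazar and Verdugo showed that, with $1\%$ more observations, a single threshold obtains a $1-\exp(-\Theta(k))$ fraction of the prophet's expected welfare. We ask how far this can be strengthened from expectations to stochastic dominance, where every welfare target must be met with a given fraction of the prophet's probability. We find the exact worst-case fraction for deterministic and for randomized single thresholds. Suppose that $n\to\infty$ with $m/n\to\beta$, and then $k\to\infty$. For deterministic thresholds, the phase transition moves from $\beta=1$ to $\beta=e$. For randomized thresholds, the fraction is $(2+o(1))/k$ at $\beta=1$, and $1-(4\beta/(1+\beta)^2)^{k+o(k)}$ for $1<\beta\le3$.

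Our main lower bound shows that adaptivity cannot replace competition: if $n\ge 2k\ge4$ and $m=(1+d/k)n$ with $d\ge0$, every online algorithm guarantees only $O((d+\ln k)^2/k)$. In large markets, a randomized threshold matches this bound up to a constant factor for $\ln k\le d\le\sqrt k$. We also prove that, in large markets without competition, the optimal prophet inequality for maximizing the smallest of $k$ selected values has ratio $\Theta((\ln k)^2/k)$.
\end{abstract}

\section{Introduction}

Bulow and Klemperer~\cite{BK} proposed measuring the weakness of a simple mechanism by the number of additional buyers that compensates for it. This measure, the competition complexity, has recently been applied to posted prices through prophet inequalities~\cite{BCDV,BCDEFV,EG}. In the multiple-selection i.i.d.\ problem, an algorithm observes $m$ values one at a time and irrevocably selects at most $k$ of them. Its welfare, the sum of the selected values, is compared with that of a prophet who takes the $k$ largest of $n$ values.

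Cruz-Ossa, Perez-Salazar and Verdugo~\cite{CPV} solved this problem for single-threshold algorithms. The optimal ratio of expected welfares is $\EE[\min\{k,\Bin(m,k/n)\}]/k$, and the threshold with quantile $k/n$ attains it. In large markets, the loss is of order $1/\sqrt k$ when $m=n$, and it is exponentially small in $k$ as soon as $m/n$ is a constant greater than one.

For $k=1$, more is true. The same threshold meets \emph{every} target with at least $1-(1-1/n)^m$ times the probability that the prophet meets it. Approximate stochastic dominance of this kind is a standard route to single-selection prophet inequalities~\cite{CSZ,BCDEFV,Harb}. It is also a more useful conclusion, since it covers every nonnegative nondecreasing utility of welfare, and hence decision-makers who are not risk neutral. For $k\ge2$, the analysis in~\cite{CPV} rests on linearity of expectation and gives no such conclusion. We therefore ask: \emph{how much of the multiple-selection guarantee survives under stochastic dominance, and can more complex algorithms recover what is lost?}

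\paragraph{Our contribution.} We answer the first question exactly for single thresholds, and we prove a lower bound for all online algorithms that nearly settles the second. The best deterministic threshold has quantile $\binom nk^{-1/k}$, and its guarantee is exactly
\[
\PP\Big[\Bin\Big(m,\tbinom nk^{-1/k}\Big)\ge k\Big].
\]
In large markets, this is exponentially small in $k$ whenever $m/n$ is a constant below $e$. Thus the algorithms of~\cite{CPV} need about $172\%$ more observations, rather than $1\%$. Drawing the threshold at random, once and in advance, moves the transition back to $m=n$. There the guarantee jumps from about $2/k$ to $1-\exp(-\Theta(k))$.

The collapse at $m=n$ is not caused by the simplicity of thresholds. For $n\ge2k$, every online algorithm guarantees only $O((\ln k)^2/k)$ without competition. For large $k$, any constant guarantee requires $\Omega(n/\sqrt k)$ additional observations, and in large markets a random threshold needs only this order. The hard distributions are simple: the values are $2-U^s$, where $U$ is uniform on $[0,1]$ and $s$ is large.

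\subsection{Problem Formulation}

Throughout, $n>k\ge1$ and $m\ge k$. The values are drawn independently from a known continuous distribution $F$ on $[0,\infty)$. We write $X_i=r(U_i)$, where $r(u)=F^{-1}(1-u)$ and the \emph{quantiles} $U_i$ are uniform on $[0,1]$. Small quantiles correspond to large values. We consider three classes of algorithms:
\begin{itemize}[nosep]
\item $\dt$: fix $q\in(0,1]$ and select each value with $U_i\le q$, until $k$ have been selected;
\item $\rd$: do the same with a random $q$, drawn before the first arrival;
\item $\on$: all online algorithms, possibly randomized.
\end{itemize}
Let $W_A$ be the welfare of algorithm $A$ on $m$ values, and $W^*$ that of the prophet on $n$ values. The \emph{dominance ratio} of a class $\calA$ is
\[
\rho^{\calA}_{m,n,k}=\inf_F\ \sup_{A\in\calA}\ \inf_{t>0}\ \frac{\PP[W_A\ge t]}{\PP[W^*\ge t]}\in[0,1],
\]
where targets $t$ with a zero denominator are ignored. The associated competition complexity is $\beta_k^{\calA}(\varepsilon)=\limsup_{n\to\infty}\inf\{m/n:\rho^{\calA}_{m,n,k}\ge1-\varepsilon\}$. A \emph{large market} means that $n\to\infty$ with $k$ fixed and $m=\lceil\beta n\rceil$. Asymptotics in $k$ are taken after this limit.

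A \emph{monotone objective} is a symmetric, coordinatewise nondecreasing function $f:\RR_+^k\to\RR_+$ of the selected values, with unused slots counted as zero. One example is the indicator that the welfare reaches $t$. Another is the \emph{bottleneck} objective, the minimum of the $k$ coordinates. We let $\kappa^{\calA}_{m,n,k}$ be its usual competitive ratio: the infimum, over $F$ with finite mean, of the best expected bottleneck in $\calA$ divided by that of the prophet.

We write $I(z)=z-1-\ln z$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Technical Overview of Our Results}

Conditionally on the $(k+1)$-st smallest quantile $V$, the prophet's selected quantiles are independent and uniform on $[0,V]$. The prophet is therefore a randomized threshold algorithm that never fails to fill its slots. In Section~\ref{sec:form}, we show that the expectation of any monotone objective on $k$ uniform quantiles from $[0,q]$ is concave in $q^{-k}$. This reduces the comparison of two $k$-dimensional laws to a primal-dual pair of one-dimensional programs. In Section~\ref{sec:dual}, we solve both programs and obtain the exact ratios (Theorem~\ref{thm:exact}). Section~\ref{sec:asym} derives the phase transitions (Theorem~\ref{thm:asym}).

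Section~\ref{sec:online} treats arbitrary online algorithms (Theorem~\ref{thm:online}). On our hard distributions, the welfare is essentially determined by the worst selected value. An algorithm must therefore aim for a cutoff, which it can later relax but never tighten. We bound the benefit of relaxing it by a supermartingale built from a likelihood ratio. Section~\ref{sec:bottleneck} gives an algorithm showing that the resulting bound, including its logarithmic term, is tight for the bottleneck objective in large markets (Theorem~\ref{thm:bottleneck}). Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|ccc}
\hline
 & $\beta=1$ & $\beta=1+d/k$ & fixed $\beta\in(1,e)$\\
\hline
Expected welfare, $\dt$~\cite{CPV} & $1-\Theta(k^{-1/2})$ & $1-\Theta(k^{-1/2})$ & $1-e^{-kI(\beta)+o(k)}$\\
Dominance, $\dt$ & $e^{-k/e+o(k)}$ & $e^{-k/e+o(k)}$ & $e^{-kI(\beta/e)+o(k)}$\\
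Dominance, $\rd$ & $(2+o(1))/k$ & $\Theta(d^2/k)$ & $1-\theta^{k+o(k)}$\\
Dominance, $\on$ & $\Omega(1/k)$, $O((\ln k)^2/k)$ & $\Theta(d^2/k)$ & $\ge1-\theta^{k+o(k)}$\\
Expected bottleneck, $\on$ & $\Theta((\ln k)^2/k)$ & $\Theta(d^2/k)$ & $\ge1-\theta^{k+o(k)}$\\
\hline
\end{tabular}
\caption{Optimal worst-case ratios in large markets. Here $\ln k\le d\le\sqrt k$ and $\theta=4\beta/(1+\beta)^2$.}\label{tab}
\end{table}

\subsection{Related Work}

The closest work is~\cite{CPV}, from which we take the model and the plan of matching explicit primal and dual solutions in quantile space. Tight static-threshold guarantees without competition appear in~\cite{AM,JMZ}. Molina et al.~\cite{MGLP} compare with the top $\ell$ values, and Kong and Murthy~\cite{KM} study multi-unit competition complexity for a fixed distribution. These results concern expected sums.

For one selection, thresholds distributed as the prophet's value were analyzed by Rubinstein, Wang and Weinberg~\cite{RWW}. Zhang~\cite{Zhang} gives a tail-by-tail version and credits a related argument to Ezra. Our use of $V$ is a multiple-selection analogue of this idea.

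Selecting exactly the $k$ best candidates is a classical secretary problem; see~\cite{BL}. Bateni, Hajiaghayi and Zadimoghaddam~\cite{BHZ} treat the bottleneck objective in the secretary model by selecting the $k$ best with probability $\Omega(1/k)$. As ranks are independent of order statistics, this already implies that $\rho^{\on}_{n,n,k}$ and $\kappa^{\on}_{n,n,k}$ are $\Omega(1/k)$. We know of no earlier result showing that either ratio tends to zero for a known i.i.d.\ distribution, or improving the order $1/k$ for the bottleneck. The fairness objectives of D\"utting, Feldman and Molina~\cite{DFM} are different, as they aggregate the utilities of all agents.

The programs in Section~\ref{sec:form} have the form of a Bayesian persuasion problem. We borrow two ideas from that literature: the price-function certificates of Dworczak and Martini~\cite{DM}, and the optimality of pooling one tail for S-shaped payoffs~\cite{KMZ}. We prove what we need from both directly.

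\section{A Primal-Dual Formulation}\label{sec:form}

Let $G_m(q)=\PP[\Bin(m,q)\ge k]$ be the probability that quantile $q$ fills all $k$ slots. Integrating the density of the $k$-th order statistic gives
\begin{equation}\label{eq:G}
G_m(q)=k\binom mk q^k\int_0^1 v^{k-1}(1-qv)^{m-k}\,dv .
\end{equation}
Thus $G_m$ is increasing and $G_m(q)/q^k$ is nonincreasing. We use the variable $w=q^{-k}\ge1$ and define
\[
h(w)=1/G_m(w^{-1/k}).
\]
Then $h$ is increasing, $h(w)/w$ is nonincreasing, and $h(w)\le w$.

The $(k+1)$-st smallest of $n$ quantiles, $V$, has density $g_n(q)=(n-k)\binom nkq^k(1-q)^{n-k-1}$. Put $Z=V^{-k}$. Then
\begin{equation}\label{eq:Z}
\EE[Z\,\one\{V\ge a\}]=\binom nk(1-a)^{n-k},\qquad\text{and in particular}\quad\EE[Z]=\binom nk.
\end{equation}
Let $M_A$ be the largest quantile selected by $A$, with $M_A=\infty$ if fewer than $k$ values are selected. For the prophet, the corresponding variable $M^*$ satisfies $\PP[M^*\le x]=G_n(x)$.

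\begin{proposition}\label{prop:concave}
For every $F$ and bounded monotone objective $f$, there is a concave $H_f:[1,\infty)\to\RR_+$ such that:
\begin{enumerate}[label=\normalfont(\alph*),nosep]
\item the prophet's expected objective is $\EE[H_f(Z)]$;
\item the threshold with quantile $w^{-1/k}$ has expected objective at least $H_f(w)/h(w)$.
\end{enumerate}
Moreover, this threshold algorithm $A$ satisfies, for every $x\in(0,1]$,
\begin{equation}\label{eq:M}
\PP[M_A\le x]=\frac{\min\{1,x^kw\}}{h(w)},\qquad\text{while}\qquad G_n(x)=\EE[\min\{1,x^kZ\}].
\end{equation}
\end{proposition}

\begin{proof}
Let $H_f(w)$ be the expected objective of $k$ independent quantiles uniform on $[0,w^{-1/k}]$. Given $V$, the prophet's quantiles, listed in random order, have this law with $w=Z$. The threshold's selected quantiles have this law conditionally on filling all slots, which happens with probability $1/h(w)$. This proves (a), (b) and~\eqref{eq:M}.

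For concavity, write a uniform point of $[0,1]^k$ as $R\Theta$, where $R$ is its largest coordinate. Then $R^k$ is uniform on $[0,1]$ and independent of $\Theta$. The function $\psi(y)=\EE[f(r(y^{1/k}\Theta_1),\dots,r(y^{1/k}\Theta_k))]$ is nonincreasing, and
\[
H_f(w)=\EE[\psi(R^k/w)]=w\int_0^{1/w}\psi(y)\,dy .
\]
This is the perspective of the concave function $z\mapsto\int_0^z\psi$, so it is concave.
\end{proof}

The next proposition turns bounds on the worst selected quantile into hard distributions.

\begin{proposition}\label{prop:hard}
Let $\nu$ be a nonzero finite measure on $(0,1]$. If every $A\in\calA$ satisfies $\int\PP[M_A\le x]\,d\nu(x)\le v\int G_n\,d\nu$, then $\rho^{\calA}_{m,n,k}\le v$ and $\kappa^{\calA}_{m,n,k}\le v$.
\end{proposition}

\begin{proof}
Take $r(u)=2-u^s$ and the targets $t_x=2k-x^s$ for $x\in(0,1]$. Meeting $t_x$ means selecting $k$ quantiles with $\sum_ju_j^s\le x^s$. Hence $W_A\ge t_x$ implies $M_A\le x$, and $M^*\le xk^{-1/s}$ implies $W^*\ge t_x$. If $A$ guarantees a fraction $\rho$ at all targets, then
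\begin{equation}\label{eq:hard}
\rho\,G_n(xk^{-1/s})\le\PP[M_A\le x]\qquad\text{for all }x\in(0,1].
\end{equation}
Integration gives $\rho\le v\int G_n\,d\nu\big/\int G_n(xk^{-1/s})\,d\nu(x)$, which tends to $v$ as $s\to\infty$.

For the bottleneck, take $r(u)=\nu([u,1])+\delta(1-u)$ with $\delta>0$. This function is strictly decreasing, so it defines a continuous distribution. The expected bottleneck of $A$ is at most $\int\PP[M_A\le x]\,d\nu(x)+\delta$, and that of the prophet is at least $\int G_n\,d\nu$. Let $\delta\to0$.
\end{proof}

\paragraph{The two programs.} The primal program ranges over conditional expectations of $Z$, and the dual over concave minorants of $h$ on $[1,\infty)$:
\begin{align}
&\inf\big\{\EE[h(Z')]:\ Z'=\EE[Z\mid\mathcal G]\text{ for some $\sigma$-field }\mathcal G\big\},\tag*{[P]}\\
&\sup\big\{\EE[H(Z)]:\ 0\le H\le h,\ H\text{ concave and nondecreasing},\ H'(1)\le H(1)\big\}.\tag*{[D]}
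\end{align}

\begin{proposition}\label{prop:weak}
If $Z'$ is feasible for {\normalfont[P]} and $H$ is feasible for {\normalfont[D]}, then $\rho^{\rd}_{m,n,k}$ and $\kappa^{\rd}_{m,n,k}$ are both at least $1/\EE[h(Z')]$ and at most $1/\EE[H(Z)]$. One law of the quantile guarantees the fraction $1/\EE[h(Z')]$ for all $F$ and all monotone objectives.
\end{proposition}

\begin{proof}
Draw $w$ from the law of $Z'$ reweighted by $h/\EE[h(Z')]$, and use quantile $w^{-1/k}$. For bounded $f$, Proposition~\ref{prop:concave} and Jensen's inequality bound the expected objective from below by
\[
\frac{\EE[H_f(Z')]}{\EE[h(Z')]}\ge\frac{\EE[H_f(Z)]}{\EE[h(Z')]}.
\]
Unbounded objectives follow by monotone convergence.

For the upper bound, we may assume $H\ne0$. Let $H_N(w)=H(\min\{w,N\})$, extended by $H_N(w)=wH(1)$ on $[0,1]$. As $H'(1)\le H(1)$, this function is concave on $\RR_+$. It vanishes at zero and is constant beyond $N$. Therefore $H_N(w)=\int_{[1,N]}\min\{w,y\}\,d\sigma(y)$ for the finite measure $\sigma=-H_N''$. Substituting $y=x^{-k}$ gives a finite measure $\nu$ on $(0,1]$ with $H_N(w)=\int\min\{1,x^kw\}\,d\nu(x)$.

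By~\eqref{eq:M}, a deterministic threshold has $\int\PP[M_A\le x]\,d\nu(x)=H_N(w)/h(w)\le1$. The bound of $1$ extends to random thresholds by averaging. Also $\int G_n\,d\nu=\EE[H_N(Z)]$. Apply Proposition~\ref{prop:hard} and let $N\to\infty$.
\end{proof}

\section{Solving the Programs via Duality}\label{sec:dual}

For $a\in[0,1)$, let $Z_a$ equal $Z$ on $\{V<a\}$ and $\EE[Z\mid V\ge a]$ on $\{V\ge a\}$. This variable is feasible for [P]. By~\eqref{eq:Z}, its objective value is
\[
\Lambda_{m,n}(a)=\int_0^a\frac{g_n(q)}{G_m(q)}\,dq+\frac{\PP[\Bin(n,a)\le k]}{G_m(b_n(a))},
\qquad
b_n(a)=\left(\frac{\PP[\Bin(n,a)\le k]}{\binom nk(1-a)^{n-k}}\right)^{1/k}.
\]
The corresponding algorithm draws its quantile from a density on $(0,a)$ and an atom at $b_n(a)$, with weights proportional to the two terms of $\Lambda_{m,n}(a)$.

\begin{theorem}\label{thm:exact}
For all $n>k\ge1$ and $m\ge k$,
\[
\rho^{\dt}_{m,n,k}=G_m\Big(\tbinom nk^{-1/k}\Big)
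\qquad\text{and}\qquad
\rho^{\rd}_{m,n,k}=\kappa^{\rd}_{m,n,k}=\frac1{\min_{a\in[0,1)}\Lambda_{m,n}(a)}.
\]
In each case, a quantile rule independent of $F$ guarantees the stated fraction for all monotone objectives simultaneously.
\end{theorem}

The dual solution relies on the following lemma, which is proved in Section~\ref{sec:shape}.

\begin{lemma}\label{lem:shape}
If $m>k$, there is $w_0\in(1,\infty]$ such that $h$ is strictly convex on $[1,w_0)$ and strictly concave on $(w_0,\infty)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $q^*=\binom nk^{-1/k}$. For the constant variable $Z'=\EE[Z]$, the algorithm of Proposition~\ref{prop:weak} uses $q^*$ deterministically and guarantees $G_m(q^*)$. Conversely, apply~\eqref{eq:M} and~\eqref{eq:hard} to a quantile $q$, first with $x=1$ and then with $x\downarrow0$. Since $G_n(x)\sim\binom nkx^k$ at zero, we get
\begin{equation}\label{eq:det}
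\rho\le\frac{G_m(q)}{G_n(k^{-1/s})}\qquad\text{and}\qquad\rho\le k^{k/s}\,G_m(q)\,(q^*/q)^k .
\end{equation}
If $q\le q^*$, then $G_m(q)\le G_m(q^*)$. If $q\ge q^*$, then $G_m(q)(q^*/q)^k\le G_m(q^*)$. Letting $s\to\infty$ proves the first formula.

For the second, it suffices to find $a$ and a feasible $H$ with $\EE[H(Z)]=\Lambda_{m,n}(a)$. Let $T_\mu$ be the tangent line to $h$ at $\mu$. Its slope is nonnegative. So is its value at zero, because $h(w)/w$ is nonincreasing. Hence $T_\mu\ge0$ and $T_\mu'(1)\le T_\mu(1)$. If $h$ is convex, we take $H=T_{\EE[Z]}$ and $a=0$. This includes the case $m=k$, where $h(w)=w$.

Otherwise $w_0<\infty$. For $z\ge w_0$, let $\mu(z)=\EE[Z\mid Z\le z]$, which is continuous and smaller than $z$. We claim that
\begin{equation}\label{eq:tangent}
h(z)\ge T_{\mu(z)}(z)\quad\Longrightarrow\quad h\ge T_{\mu(z)}\text{ on }[1,z].
\end{equation}
Indeed, the premise and strict concavity rule out $\mu(z)\ge w_0$. Convexity then gives the conclusion on $[1,w_0]$. On $[w_0,z]$, the difference $h-T_{\mu(z)}$ is concave and nonnegative at both endpoints. This proves the claim.

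By strict convexity, the premise of~\eqref{eq:tangent} holds strictly at $z=w_0$. If it holds for every $z\ge w_0$, letting $z\to\infty$ shows that $h\ge T_{\EE[Z]}$, and we again take $H=T_{\EE[Z]}$ and $a=0$. If not, it holds with equality at some $z>w_0$. In that case, define
\[
H=T_{\mu(z)}\ \text{ on }[1,z],\qquad H=h\ \text{ on }[z,\infty).
\]
The difference $h-T_{\mu(z)}$ is nonnegative to the left of $z$ and vanishes at $z$. So $h'(z)$ is at most the slope of $T_{\mu(z)}$, and $H$ is concave and feasible. Finally,
\[
\EE[H(Z)]=\PP[Z\le z]\,h(\mu(z))+\EE[h(Z)\one\{Z>z\}]=\Lambda_{m,n}(z^{-1/k}).\qedhere
\]
\end{proof}

For $k=1$, the first formula equals $1-(1-1/n)^m$, the ratio for expectations. For larger $k$, the quantile $k/n$ that is optimal for expectations performs poorly. By~\eqref{eq:det}, its dominance guarantee in large markets is at most $k!/k^k$, however large $\beta$ is.

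\subsection{Proof of Lemma~\ref{lem:shape}}\label{sec:shape}

With $q=w^{-1/k}$, differentiation gives $h'(w)=\binom mkq^{2k}(1-q)^{m-k}/G_m(q)^2$. Set $1-q=e^{-2y}$, so that $(1-qv)/\sqrt{1-q}=(1-v)e^y+ve^{-y}$. By~\eqref{eq:G},
\[
h'(w)=\frac{1}{k^2\binom mk B(y)^2},\qquad B(y)=\int_0^1v^{k-1}\big((1-v)e^y+ve^{-y}\big)^{m-k}\,dv .
\]
As $m>k$, the function $B$ is strictly convex and tends to infinity with $y$. Hence, for some $y_0\ge0$, it strictly decreases on $[0,y_0]$ and strictly increases afterwards. When $w$ increases from $1$ to $\infty$, $y$ decreases from $\infty$ to $0$. So $h'$ strictly increases until $y$ reaches $y_0$, and strictly decreases from then on.\qed

\section{Phase Transitions in Large Markets}\label{sec:asym}

Let $G(x)=\PP[\Poi(x)\ge k]$ and $g(x)=e^{-x}x^k/k!$. For the two threshold classes, write $\rho_k^{\calA}(\beta)=\lim_{n\to\infty}\rho^{\calA}_{\lceil\beta n\rceil,n,k}$. The proof below shows that these limits exist.

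\begin{theorem}\label{thm:asym}
Let $\beta>0$, $d=k(\beta-1)$ and $\theta=4\beta/(1+\beta)^2$.
\begin{enumerate}[label=\normalfont(\alph*),nosep]
\item $\rho_k^{\dt}(\beta)=G(\beta(k!)^{1/k})$. For fixed $\beta$, this is $e^{-kI(\beta/e)+o(k)}$ if $\beta<e$, and $1-e^{-kI(\beta/e)+o(k)}$ if $\beta>e$.
\item For all $k\ge1$ and $\beta\ge1$, we have $1/\rho_k^{\rd}(\beta)\le1+C\big(1+k/(1+d)^2\big)\theta^k$.
\item $\rho_k^{\rd}(1)=(2+o(1))/k$.
\item For fixed $\beta\in(1,3]$, we have $\rho_k^{\rd}(\beta)=1-\theta^{k+o(k)}$.
\end{enumerate}
\end{theorem}

As $\beta\downarrow1$, the exponent $\ln(1/\theta)$ in (d) is asymptotically half of the exponent $I(\beta)$ for expectations.

We use two standard facts. First, $k$ is a median of $\Poi(k)$. Second, for fixed $z>0$ and $x=zk+O(\ln k)$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
\PP[\Poi(x)=j]=e^{-kI(z)+O(\ln k)}\qquad\text{for }j\in\{k-1,k\}.
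\end{equation}
We also need the following estimate.

\begin{proposition}\label{prop:hazard}
If $x=k(1-\eta)$ with $\eta\in(0,1)$, then $\eta\le g(x)/G(x)\le11(\eta+k^{-1/2})$. For fixed $\eta$, the ratio tends to $\eta$ as $k\to\infty$.
\end{proposition}

\begin{proof}
We have $G(x)/g(x)=\sum_{j\ge0}(1-\eta)^j\prod_{l=1}^j(1+l/k)^{-1}$. This sum is at most $1/\eta$, and it converges to $1/\eta$ for fixed $\eta$. Each term with $j\le\min\{\sqrt k,1/(2\eta)\}$ is at least $1/(2e)$, which gives the remaining inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
The formula in (a) is the Poisson limit of Theorem~\ref{thm:exact}. Its asymptotics follow from $(k!)^{1/k}=k/e+O(\ln k)$, the Chernoff bound and~\eqref{eq:stirling}.

For randomized thresholds, we first show that $1/\rho_k^{\rd}(\beta)=\min_{a\in[0,\infty]}\Lambda(a)$, where
\[
\Lambda(a)=\int_0^a\frac{g(x)}{G(\beta x)}\,dx+\frac{P(a)}{G(\beta b(a))},\qquad P(a)=\int_a^\infty g=\PP[\Poi(a)\le k],\qquad b(a)^k=k!\,e^aP(a).
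\]
The second term is zero at $a=\infty$. The density of $nV$ converges to $g$, and it is at most $x^ke^{-x/2}$ for large $n$. By~\eqref{eq:G}, $1/G_m(x/n)\le\max\{1,x^{-k}\}/G_m(1/n)$. Dominated convergence thus gives $\Lambda_{m,n}(a_n/n)\to\Lambda(a)$ whenever $a_n\to a\in[0,\infty]$; for $a=\infty$, the second term vanishes because $b_n(a_n/n)\ge a_n/n$. Since $[0,\infty]$ is compact, the minima converge. From $k!\le ek(k/e)^k$, we also record that
\begin{equation}\label{eq:b}
P(a)\ge1/2\quad\text{and}\quad b(a)\le ke^{a/k-1}(ek)^{1/k}\qquad\text{for }a\le k.
\end{equation}

\emph{Part (b).} We bound $\Lambda(\infty)-1=\int_0^\infty g(x)(1-G(\beta x))/G(\beta x)\,dx$. The range $\beta x\ge k$ contributes at most
\[
2\int_0^\infty g(x)(1-G(\beta x))\,dx=2\,\PP\Big[\Bin\Big(2k,\frac1{1+\beta}\Big)\ge k+1\Big]\le2\theta^k .
\]
Here the integral is the probability that a Poisson process of rate $1$ has $k+1$ arrivals before an independent one of rate $\beta$ has $k$.

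The function $I(u)+I(\beta u)$ has minimum $\ln(1/\theta)$, attained at $u=2/(1+\beta)$. In particular, $I(1/\beta)\ge\ln(1/\theta)$. For $\beta x=k(1-\eta)<k$, we therefore have $g(x)/g(\beta x)=e^{-kI(1/\beta)-d\eta/\beta}\le\theta^ke^{-d\eta/\beta}$. By Proposition~\ref{prop:hazard}, this range contributes at most
\[
11k\theta^k\int_0^1(\eta+k^{-1/2})e^{-d\eta/\beta}\,d\eta\le C\theta^k(\chi^2+\chi),\qquad\text{where }\chi=\frac{\sqrt k}{1+d/\beta}\le\frac{\sqrt k}{1+d}+1 .
\]

\emph{Part (c).} For $\beta=1$, Proposition~\ref{prop:hazard} and bounded convergence give $\Lambda(\infty)\le2+\int_0^kg/G=(1+o(1))k/2$. Conversely, if $a\ge k-k^{2/3}$, then $\Lambda(a)\ge k\int_{k^{-1/3}}^1\eta\,d\eta=(1-o(1))k/2$. If $a<k-k^{2/3}$ and $k$ is large, then $b(a)\le k-k^{2/3}/2$ by~\eqref{eq:b}. The Chernoff bound then gives $\Lambda(a)\ge\frac12\exp(k^{1/3}/8)\ge k$.

\emph{Part (d).} In view of (b), it remains to show that $\Lambda(a)-1\ge\theta^{k+o(k)}$ uniformly in $a$. We have
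\[
\Lambda(a)-1\ge\int_0^ag(x)(1-G(\beta x))\,dx+P(a)\big(1-G(\beta b(a))\big).
\]
Let $u=2/(1+\beta)$. If $a\ge uk$, then by~\eqref{eq:stirling} the integral over $[uk-1,uk]$ is at least $e^{-k(I(u)+I(\beta u))+o(k)}=\theta^{k+o(k)}$. If $a<uk$, then by~\eqref{eq:b} and~\eqref{eq:stirling} the second term is at least $e^{-kI(\beta e^{u-1})+o(k)}$.

To compare the two exponents, put $z=1-u\le1/2$, so that $\theta=1-z^2$ and $v:=\ln(\beta e^{u-1})=2\operatorname{artanh}z-z$. Then $I(\beta e^{u-1})=e^v-1-v$ is a power series in $z$ with nonnegative coefficients, starting at $z^2$. Its ratio to $z^2$ is largest at $z=1/2$, where it equals $4I(3/\sqrt e)<0.89$. Hence $I(\beta e^{u-1})\le z^2\le\ln(1/\theta)$.
\end{proof}

\section{A Lower Bound for All Online Algorithms}\label{sec:online}

\begin{theorem}\label{thm:online}
Let $k\ge2$, $m\ge n\ge2k$ and $d=k(m-n)/n$. Then $\rho^{\on}_{m,n,k}$ and $\kappa^{\on}_{m,n,k}$ are both at most $C(d+\ln k)^2/k$.
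\end{theorem}

By Theorem~\ref{thm:asym}(b), in large markets a random threshold matches this bound up to a constant factor when $\ln k\le d\le\sqrt k$. We also obtain the competition complexities.

\begin{corollary}
Fix $\varepsilon\in(0,1)$. Then $\beta_k^{\dt}(\varepsilon)$ is the solution $\beta$ of $G(\beta(k!)^{1/k})=1-\varepsilon$. As $k\to\infty$, it tends to $e$, while $\beta_k^{\rd}(\varepsilon)$ and $\beta_k^{\on}(\varepsilon)$ are both $1+\Theta(1/\sqrt k)$, with constants depending on $\varepsilon$.
\end{corollary}

\begin{proof}
All three dominance ratios are nondecreasing in $m$. The deterministic statement follows from Theorem~\ref{thm:asym}(a). For $\beta=1+D/\sqrt k$, we have $\theta^k\to e^{-D^2/4}$, so Theorem~\ref{thm:asym}(b) gives the upper bound once $D$ is large enough. Theorem~\ref{thm:online} gives the lower bound.
\end{proof}

The proof of Theorem~\ref{thm:online} uses a binomial estimate and one main lemma.

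\begin{proposition}\label{prop:binom}
Let $k^{-1/2}\le\eta\le1/200$, let $s\ge2k$ be an integer, and let $(1-3\eta)k/s\le x<1$. Then $\PP[\Bin(s,x)=k]\le10\eta\,G_s(x)$.
\end{proposition}

\begin{proof}
Let $1\le j\le1/\eta$, so that $j\le\eta k$. The ratio of the probabilities of $k+j$ and $k+j-1$ is
\[
\frac{(s-k-j+1)x}{(k+j)(1-x)}\ge\frac{(1-3\eta)(s-k-\eta k)}{(1+\eta)(s-k+3\eta k)}\ge1-8\eta .
\]
The claim follows because $\sum_{0\le j\le1/\eta}(1-8\eta)^j\ge(1-e^{-8})/(8\eta)\ge1/(10\eta)$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $m\ge2k$, $p=k/m$, $0<\eta\le1/200$ and $\zeta=k\eta^2/24\ge1$. Put $x_0=p(1-2\eta)$ and $x_1=p(1-\eta)$. Every online algorithm $A$ on $m$ values satisfies
\[
\frac1{p\eta}\int_{x_0}^{x_1}\frac{\PP[M_A\le x]}{G_m(x)}\,dx\le C\zeta^{200\eta-1}.
\]
\end{lemma}

For any one $x$, the threshold with quantile $x$ makes the integrand equal to one. The lemma limits how well an algorithm can serve many cutoffs at once. We prove it in Section~\ref{sec:main}.

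\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $\eta=1/(200(1+d+\ln k))$. If $k\eta^2<24$, the claim is trivial for large $C$. Otherwise Lemma~\ref{lem:main} applies, and $d/k\le1/(k\eta)\le\eta$.

Fix $x\in[x_0,x_1]$ and $n<s\le m$. Then $x\ge(1-2\eta)(1-d/k)k/n\ge(1-3\eta)k/s$. We have $G_s(x)-G_{s-1}(x)=(k/s)\PP[\Bin(s,x)=k]$. By Proposition~\ref{prop:binom},
\[
1-G_{s-1}(x)/G_s(x)\le\min\{1/2,\ 10\eta k/n\}.
\]
Since $1-v\ge e^{-2v}$ on $[0,1/2]$, multiplying over $s$ gives $G_m(x)\le e^{20\eta d}G_n(x)\le2G_n(x)$.

Now apply Proposition~\ref{prop:hard} with $d\nu=dx/(p\eta G_n(x))$ on $[x_0,x_1]$. Both ratios are at most $2C\zeta^{200\eta-1}$. As $\zeta^{200\eta}\le k^{1/\ln k}=e$, this is $O(1/(k\eta^2))=O((d+\ln k)^2/k)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:main}

After $i$ observations, let $N_i$ be the number of selections, and let $Y_i$ be the maximum of $x_0$ and the selected quantiles. Define
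\[
L_i(x)=\Big(\frac px\Big)^{N_i}\Big(\frac{1-p}{1-x}\Big)^{i-N_i},\qquad S_i=L_i(Y_i).
\]
The function $\ln L_i$ is convex and vanishes at $p$. Consequently,
\begin{equation}\label{eq:logconvex}
L_i(y+\tau(p-y))\le L_i(y)^{1-\tau}\qquad\text{for }0<y<p,\ 0\le\tau\le1.
\end{equation}
Put $\alpha=200\eta\le1$, $\phi(v)=(1+\ln(1+v))^{-\alpha}$ and $\Phi(s)=\int_0^s\phi(v)\,dv$. Under the rule that selects exactly the quantiles below $Y_i$, the process $S_i$ is a martingale. The next proposition shows that the slight concavity of $\Phi$ offsets whatever can be gained by raising $Y_i$.

\begin{proposition}\label{prop:super}
For every online algorithm, the process
\[
\Psi_i=\Big(\Phi(S_i)+\frac{2(p-Y_i)}{p\eta}\Big)\one\{Y_i\le x_1\}
\]
is a supermartingale. In particular, $\EE[\Phi(S_i)\one\{Y_i\le x_1\}]\le\Psi_0\le5$.
\end{proposition}

\begin{proof}
Once $Y_i>x_1$, the process stays at zero. So condition on a history with $Y_i=y\le x_1$ and $S_i=s$. Set
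\[
s_+=\frac{sp}y,\qquad s_-=\frac{s(1-p)}{1-y},\qquad\Delta=s_+-s_-,\qquad E=\frac{2(p-y)}{p\eta}.
\]
Then $ys_++(1-y)s_-=s$. As $p\le1/2$, we also have $1<s_+/s_-\le(1+2\eta)/(1-2\eta)\le2$.

Rejecting the next quantile $U$ gives $\Psi_{i+1}=\Phi(s_-)+E$. Selecting it gives $\Phi(s_+)+E$ if $U\le y$, and zero if $U>x_1$. In the remaining case, $U=y+\tau(p-y)$ with $0<\tau\le1/2$. By~\eqref{eq:logconvex}, concavity of $\Phi$ and $\phi\le1$, selecting it gives at most
\[
\Phi(s_+^{1-\tau})+E-2\tau\le\Phi(s_-)+E+\phi(s_-)D(\tau),\qquad\text{where }D(\tau)=s_+^{1-\tau}-s_--2\tau .
\]
Whatever the algorithm does, the conditional expectation of $\Psi_{i+1}-\Psi_i$ is therefore at most
\begin{equation}\label{eq:drift}
\big[y\Phi(s_+)+(1-y)\Phi(s_-)-\Phi(s)\big]+2p\eta\,\phi(s_-)\int_0^{1/2}\max\{D(\tau),0\}\,d\tau .
\end{equation}

We start with the second term. Let $R(v)=(1+v)(1+\ln(1+v))$. We have $D(0)=\Delta$ and $D'(\tau)=-s_+^{1-\tau}\ln s_+-2$. We claim that $D$ is decreasing on $[0,1/2]$, with $D'\le-R(s_+)/11$ wherever $D>0$.
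\begin{itemize}[nosep]
\item If $s_+\le1$, then $D'\le\sqrt{s_+}\ln(1/s_+)-2\le-1$, while $R(s_+)<4$.
\item If $s_+>1$, then $D'<0$. Where $D>0$, we have $s_+^{1-\tau}>s_-\ge s_+/2$, so $D'\le-2-\frac12s_+\ln s_+$. It remains to note that $R(v)\le2v(1.7+\ln v)\le3.4+5.4\,v\ln v$ for $v\ge1$.
\end{itemize}
Thus the integral in~\eqref{eq:drift} is at most $11\Delta^2/(2R(s_+))$, and the second term is at most $11\eta\cdot p\,\phi(s_-)\Delta^2/R(s_+)$.

For the first term, observe that $-\Phi''=\alpha\phi/R$ is decreasing. Moreover, $y(1-y)\ge p/4$, and $\phi(s_+)\ge\phi(s_-)/2$ because $s_+\le2s_-$ and $\alpha\le1$. By Taylor's theorem, the first term is at most
\[
-\frac12\,y(1-y)\Delta^2\,\frac{\alpha\phi(s_+)}{R(s_+)}\le-\frac{\alpha}{16}\cdot\frac{p\,\phi(s_-)\Delta^2}{R(s_+)} .
\]
Since $\alpha/16>11\eta$, the sum~\eqref{eq:drift} is nonpositive. Finally, $\Psi_0=\Phi(1)+4\le5$.
\end{proof}

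\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $T=\lfloor m/2\rfloor$ and $x\in[x_0,x_1]$. The event $M_A\le x$ requires that $Y_T\le x$, and that at least $k-N_T$ of the last $m-T$ quantiles are at most $x$. Put
\[
\lambda=\frac{p(1-x)}{x(1-p)}\ge\frac1{1-\eta},\qquad K(x)=\Big(\frac xp\Big)^k\Big(\frac{1-x}{1-p}\Big)^{m-k}.
\]
The law $\Bin(m-T,p)$ has variance at least $k/4$, so its point probabilities are at most $C/\sqrt k$. Conditionally on the first $T$ steps, changing the parameter from $x$ to $p$ gives
\[
\PP[\Bin(m-T,x)\ge k-N_T]=K(x)L_T(x)\sum_{j\ge0}\lambda^{-j}\,\PP[\Bin(m-T,p)=k-N_T+j]\le\frac{CK(x)L_T(x)}{\eta\sqrt k}.
\]
On the other hand, Proposition~\ref{prop:binom} and Stirling's formula give
\[
G_m(x)\ge\frac{K(x)\,\PP[\Bin(m,p)=k]}{10\eta}\ge\frac{cK(x)}{\eta\sqrt k}.
\]
Hence $\PP[M_A\le x]/G_m(x)\le C\,\EE[L_T(x)\one\{Y_T\le x\}]$. It remains to show that $\EE[J]\le C\zeta^{\alpha-1}$, where
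\[
J=\frac1{p\eta}\int_{x_0}^{x_1}L_T(x)\one\{Y_T\le x\}\,dx .
\]
As $J=0$ when $Y_T>x_1$, we work on $\{Y_T\le x_1\}$ and split according to $S_T$.

Suppose that $S_T\ge e^\zeta$. Then $\Phi(S_T)\ge S_T\phi(S_T)\ge S_T(3\ln S_T)^{-\alpha}$, so by~\eqref{eq:logconvex},
\[
J\le2\int_0^1S_T^{1-\tau}\,d\tau\le\frac{2S_T}{\ln S_T}\le6\,\Phi(S_T)\,\zeta^{\alpha-1}.
\]
By Proposition~\ref{prop:super}, this case contributes at most $30\zeta^{\alpha-1}$ to $\EE[J]$.

Suppose that $S_T<e^\zeta$. By~\eqref{eq:logconvex}, $L_T(x)\le e^{\zeta/2}L_T(x)^{1/2}$ for $x\in[Y_T,x_1]$. On $\{Y_T\le x\}$, the count $N_T$ is at most the number of the first $T$ quantiles that are at most $x$. Since $L_T(x)$ increases with $N_T$,
\[
\EE\big[L_T(x)^{1/2}\one\{Y_T\le x\}\big]\le\Big(\sqrt{px}+\sqrt{(1-p)(1-x)}\Big)^T\le e^{-T(\sqrt p-\sqrt x)^2/2}\le e^{-Tp\eta^2/8}\le e^{-\zeta},
\]
where the last step uses $T\ge m/3$. This case contributes at most $e^{-\zeta/2}\le\zeta^{\alpha-1}$.
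\end{proof}

\section{A Tight Prophet Inequality for the Bottleneck}\label{sec:bottleneck}

We now show that the logarithmic term in Theorem~\ref{thm:online} cannot be removed for the bottleneck objective.

\begin{theorem}\label{thm:bottleneck}
Let $k\ge2$, $\beta\ge1$ and $d=k(\beta-1)$. For all sufficiently large $n$, depending on $k$ and $\beta$,
\[
\kappa^{\on}_{\lceil\beta n\rceil,n,k}=\Theta\big(\min\{1,(d+\ln k)^2/k\}\big),
\]
with absolute implied constants.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:online} gives the upper bound. Theorems~\ref{thm:exact} and~\ref{thm:asym}(b) give the lower bound when $d\ge\ln k$ or $k$ is bounded. It therefore suffices to treat $m=n$ and large $k$. Put $\ell=\ln k$, and call $nU_i$ the \emph{height} of value $i$.

We construct a family of algorithms with total weight $O(k/\ell^2)$ such that, for every $x\in(0,n]$, the weighted total of the probabilities $\PP[nM_A\le x]$ is at least $cG_n(x/n)$. After normalizing the weights, the mixture satisfies $\PP[M_A\le u]\ge(c\ell^2/k)\PP[M^*\le u]$ for all $u\in(0,1]$. Since $r$ is nonincreasing, this implies the theorem.

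\emph{Small heights: $x\le k/\ell^2$.} Give weight one to each threshold of integer height $1\le j\le\lceil k/\ell^2\rceil$. For $j=\lceil x\rceil$, equations~\eqref{eq:M} and~\eqref{eq:G} give
\[
\PP[nM_A\le x]=G_n(j/n)(x/j)^k\ge\Big(1-\frac1{n-k}\Big)^{n-k}G_n(x/n)\ge\frac14G_n(x/n).
\]

\emph{Large heights: $x\ge k-k/\ell$.} Give weight one to each threshold in a grid of $O(k/\ell^2)$ heights in $[k-k/\ell,k]$, with both endpoints included and spacing at most $\ell$. On this interval, $G'(x)/G(x)=(k/x)g(x)/G(x)=O(1/\ell)$ by Proposition~\ref{prop:hazard}. Also $G(k)\ge1/2$. So the largest grid point $y\le x$ has $G(y)\ge cG(x)$. As $G_n(\cdot/n)\to G$ uniformly, it has $G_n(y/n)\ge cG_n(x/n)$ for large $n$.

\emph{Intermediate heights: $k/\ell^2\le x\le k-k/\ell$.} Assign value $i$ a uniform time in $((i-1)/n,i/n]$. By Le Cam's inequality~\cite{LeCam}, the pairs (time, height) with height at most $2k$ converge in total variation to a unit-rate Poisson process. For the algorithms below, the event $nM_A\le x$ depends only on those pairs. For fixed $k$, $G(x)$ is bounded away from zero in this range. We may therefore work with the Poisson process.

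The algorithm maintains a level, initially $y_0\in(0,k)$, and marks every arrival below the current level. At times $t\ge k^{-1/2}$, it also marks an arrival that exceeds the level by at most $1/(2t)$, and then raises the level to that arrival's height. It selects the first $k$ marked arrivals. We weight the initial levels by the density
\[
\omega(y_0)=\ell^{-1}\big(1+\ell(1-y_0/k)\big)^{-2},
\]
whose integral is at most $k/\ell^2$.

The arrivals can be generated from two independent Poisson processes. One supplies the points below the current level. The other, shifted upward by the current level, supplies the points above it. Thus the times and sizes $(t_j,\xi_j)$ of the raises form a unit-rate Poisson process on $\{k^{-1/2}\le t\le1,\ 0\le\xi\le1/(2t)\}$, whatever $y_0$ is. Their number $N$ is $\Poi(\ell/4)$, and given $N$, the products $t_j\xi_j$ are independent and uniform on $[0,1/2]$. Let $y=y_0+\sum_j\xi_j$ be the final level, and let $\Sigma=\sum_jt_j\xi_j$. The time average of the level is $y-\Sigma$. Given the raises, the number of marked arrivals is therefore $N+\Poi(y-\Sigma)$, and all of them have height at most $y$.

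Write $x=k(1-\eta)$ and $\lambda=k/x$. We count only outcomes with $N\le\ell^2$ and $0\le x-y\le1/(\lambda-1)$. Given such raises, the admissible $y_0$ form an interval of length $(1-\eta)/\eta\le\ell$. It lies within $O(\ell^2\sqrt k)$ of $x$, so it is contained in $(0,k)$, and $\omega(y_0)\ge\omega(x)/2$ on it. Put $\delta=x-y+\Sigma\le\ell^2$. Uniformly for $k\le j\le k+\ell$,
\[
\frac{\PP[\Poi(x-\delta)=j-N]}{\PP[\Poi(x)=j]}\ge e^\delta\Big(1-\frac\delta x\Big)^j\Big(\frac{k-N}x\Big)^N=\lambda^Ne^{-(\lambda-1)\delta+O(\ell^8/k)}\ge c\lambda^Ne^{-(\lambda-1)\Sigma}.
\]
These values of $j$ account for at least a fraction $1-(1-\eta)^\ell\ge1-1/e$ of $G(x)$. Hence, given the raises, $nM_A\le x$ with probability at least $c\lambda^Ne^{-(\lambda-1)\Sigma}G(x)$.

We now average over the raises. From $(1-e^{-v})/v\ge1/(1+v)$, we get $\lambda\,\EE[e^{-(\lambda-1)t_j\xi_j}]\ge2\lambda/(1+\lambda)\ge1+\eta/2$. Moreover, $\EE[(1+\eta/2)^N\one\{N\le\ell^2\}]=(1-o(1))e^{\eta\ell/8}$. With $z=\eta\ell\ge1$, the weighted probability is thus at least
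\[
c\,\omega(x)\,\frac{1-\eta}\eta\,e^{z/8}\,G(x)=c\,\frac{(1-\eta)e^{z/8}}{z(1+z)^2}\,G(x).
\]
Finally, $1-\eta\ge1/(4z^2)$. This is clear if $\eta\le1/2$, and otherwise it follows from $1-\eta\ge\ell^{-2}$. The coefficient of $G(x)$ is therefore bounded below by a positive absolute constant.
\end{proof}

\section{Final Remarks}

The exponentially small loss that competition brings in~\cite{CPV} extends to stochastic dominance, and to all monotone objectives at once. For single thresholds in large markets, the extension requires either randomization or about $e$ times as many buyers. Competition also matters more here than it does for expectations: without it, no online algorithm has a guarantee independent of $k$.

Some questions remain open. For $m=n$, we locate the online dominance ratio only between orders $1/k$ and $(\ln k)^2/k$. By Theorem~\ref{thm:bottleneck}, a stronger impossibility result in large markets must use more than the worst selected value. For fixed $\beta>1$, we have not determined the exponential rate of the best adaptive algorithm. Finally, viewing the prophet as a random threshold relies on identical distributions, so non-identical values call for a different argument.

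{\small
\begin{thebibliography}{99}
\bibitem{AM} N.~Arnosti and W.~Ma. Tight guarantees for static threshold policies in the prophet secretary problem. \emph{Operations Research}, 71(5):1777--1788, 2023.
\bibitem{BHZ} M.~Bateni, M.~Hajiaghayi and M.~Zadimoghaddam. Submodular secretary problem and extensions. \emph{ACM Transactions on Algorithms}, 9(4), 2013.
\bibitem{BL} F.~T. Bruss and G.~Louchard. Sequential selection of the $\kappa$ best out of $n$ rankable objects. \emph{Discrete Mathematics and Theoretical Computer Science}, 18(3), 2016.
\bibitem{BCDEFV} J.~Brustle, J.~Correa, P.~D\"utting, T.~Ezra, M.~Feldman and V.~Verdugo. The competition complexity of prophet inequalities. \emph{Mathematics of Operations Research}, 2025.
\bibitem{BCDV} J.~Brustle, J.~Correa, P.~D\"utting and V.~Verdugo. The competition complexity of dynamic pricing. \emph{Mathematics of Operations Research}, 49(3):1986--2008, 2024.
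\bibitem{BK} J.~Bulow and P.~Klemperer. Auctions versus negotiations. \emph{American Economic Review}, 86(1):180--194, 1996.
\bibitem{CSZ} J.~Correa, R.~Saona and B.~Ziliotto. Prophet secretary through blind strategies. \emph{Mathematical Programming}, 190:483--521, 2021.
\bibitem{CPV} E.~Cruz-Ossa, S.~Perez-Salazar and V.~Verdugo. Competition versus complexity in multiple-selection prophet inequalities. arXiv preprint, February 2026.
\bibitem{DFM} P.~D\"utting, M.~Feldman and M.~Molina. Fair prophets. arXiv:2609.21826, 2026.
\bibitem{DM} P.~Dworczak and G.~Martini. The simple economics of optimal persuasion. \emph{Journal of Political Economy}, 127(5):1993--2048, 2019.
\bibitem{EG} T.~Ezra and T.~Garbuz. The competition complexity of prophet secretary. arXiv:2411.10892, 2024.
\bibitem{Harb} E.~Harb. New prophet inequalities via Poissonization and sharding. arXiv:2307.00971, 2023.
\bibitem{JMZ} J.~Jiang, W.~Ma and J.~Zhang. Tightness without counterexamples: A new approach and new results for prophet inequalities. \emph{Mathematics of Operations Research}, 2025.
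\bibitem{KMZ} A.~Kolotilin, T.~Mylovanov and A.~Zapechelnyuk. Censorship as optimal persuasion. \emph{Theoretical Economics}, 17(2):561--585, 2022.
\bibitem{KM} J.~Kong and K.~Murthy. Multiunit i.i.d.\ prophet inequalities via extreme value asymptotics. arXiv:2602.18756, 2026.
\bibitem{LeCam} L.~Le~Cam. An approximation theorem for the Poisson binomial distribution. \emph{Pacific Journal of Mathematics}, 10(4):1181--1197, 1960.
\bibitem{MGLP} M.~Molina, N.~Gast, P.~Loiseau and V.~Perchet. Prophet inequalities: Competing with the top $\ell$ items is easy. arXiv:2408.07616, 2024.
\bibitem{RWW} A.~Rubinstein, J.~Z. Wang and S.~M. Weinberg. Optimal single-choice prophet inequalities from samples. In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2020.
\bibitem{Zhang} Jiechen Zhang. Threshold rules for the classical prophet inequality. arXiv:2605.19871, 2026.
\end{thebibliography}}

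\end{document}
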